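\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\newcommand{\eps}{\varepsilon}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textbf{\large Power Loss and Sample Size Savings in Adaptive Generalized Likelihood Ratio Tests with a Given Maximum Sample Size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small\textbf{Abstract:} A test that may stop before a maximum sample size $M$ generally has less power than the test that uses all $M$ observations. We determine the largest expected saving compatible with a small loss of power $\delta$. In multiparameter exponential families with fixed error probabilities, and for $\delta$ of order at least $1/M$, it is asymptotic to $(1+\Delta^2)M/(2|\log\delta|)$, where $\Delta$ is the standardized distance of the parameter from the critical value. A single three-stage test attains this for every $\Delta$, while two-stage tests attain only an explicit fraction of it. For a normal mean we find the least $\delta$ needed for a given saving up to a factor $1+o(1)$. In particular, permitting one observation more than the fixed sample size saves of order $M/\log M$ observations on average, with no loss of power. For vanishing error probabilities in one-parameter families, we obtain the sharp bound that replaces Hoeffding's when the power loss is prescribed.}

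\medskip
\noindent{\small\textbf{Keywords.} Hoeffding's bound; Implied alternative; Multiparameter exponential family; Stochastic curtailment; Three-stage test; Truncated sequential test}

\noindent{\small\textbf{Subject Classifications.} 62L10; 62F05; 62P10}

\section{\large INTRODUCTION}

The resources of a clinical trial usually fix a maximum sample size $M$, and with it the greatest power that the trial can have. Lai and Shih (2004) proposed to design group sequential tests around the \emph{implied alternative}, at which the level-$\alpha$ fixed sample size (FSS) test with $M$ observations has a given power $1-\ta$. Bartroff and Lai (2008a,b) combined this proposal with the three-stage tests of Lorden (1983). In their setting $X_1,X_2,\ldots$ are independent $d$-dimensional vectors with density $\exp\{\theta'x-\psi(\theta)\}$, $\theta\in\Theta$, and the null hypothesis is $H_0:u(\theta)\le u_0$. Their generalized likelihood ratio (GLR) statistics are built from the maximum likelihood estimate $\hth_n$, which solves $n\nabla\psi(\theta)=S_n=X_1+\cdots+X_n$, and from the information number
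\begin{equation}\label{KL}
I(\theta,\lambda)=(\theta-\lambda)'\nabla\psi(\theta)-\psi(\theta)+\psi(\lambda).
\end{equation}
Theorem 4.1 of Bartroff and Lai (2008b) states that their test attains Hoeffding's (1960) lower bound for the expected sample size as $\alpha,\ta\to0$. To keep its power near that of the FSS test, they spend only fixed fractions of $\alpha$ and $\ta$ on early stopping.

This leaves open how much power has to be given up. If at most $\delta$ may be lost at the implied alternative, how many observations can be saved, and how many stages are needed to save them? Hoeffding's bound cannot answer this. It is almost unaffected by a small relative change in the Type II error probability, yet for normal data no saving at all is possible when $\delta=0$.

The closest earlier work concerns curtailment. Eisenberg and Ghosh (1980) studied tests that stop once the FSS decision is certain. Lan, Simon and Halperin (1982) stop when it is nearly certain and bound the resulting increase in the error probabilities, and Xiong (1995) controls the probability of disagreeing with it. Our stopping boundaries have the shapes introduced in the last two papers and in Lai and Shih (2004). What we add are lower bounds over all sequential tests, and multistage designs that attain them. Optimal tests for a given maximum sample size were computed numerically by Eales and Jennison (1992), Barber and Jennison (2002) and Jennison and Turnbull (2006); see He et al.\ (2026) for recent computations of the trade-off between maximum and expected sample size. Gapeev and Peskir (2004) characterized finite-horizon Bayes tests for Brownian motion by integral equations, and Doerks, Ekstr\"om and Wang (2026) compared FSS tests with untruncated sequential tests. We know of no earlier asymptotic evaluation of the optimal trade-off near the FSS test.

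Section 2 formulates the problem and describes two three-stage tests. Section 3 gives some consequences of the theory, including the value of a single extra observation. The theorems are stated and proved in Section 4. Theorem 4.1 gives the optimal saving in multiparameter families, and Theorem 4.2 gives it for two-stage tests and for three-stage tests with an early first look. Theorem 4.3 sharpens Theorem 4.1 for a normal mean. Theorem 4.4 returns to the limit $\alpha,\ta\to0$ and extends, for $d=1$, the efficiency theorems of Lorden and of Bartroff and Lai. Section 5 discusses the scope of the results.

\section{\large ADAPTIVE GLR TESTS WITH A PRESCRIBED LOSS OF POWER}

Tests may be randomized, and their sample size $N$ never exceeds $M$. The permitted loss $\delta$ is measured on the scale
\[
D=\log(\ta/\delta).
\]

\subsection{A Three-Stage Test for Fixed Error Probabilities}

Let the family be minimal and let $u$ be twice continuously differentiable. Fix $\theta^\circ$ with $u(\theta^\circ)=u_0$ and a compact neighborhood $K$ of $\theta^\circ$, in the interior of $\Theta$, on which $\nabla u\ne0$. Put $\Sigma=\nabla^2\psi$ and $\sigma^2=(\nabla u)'\Sigma^{-1}\nabla u$. For $\alpha,\ta\in(0,1/2)$, let $z$ and $\tz$ be the upper $\alpha$ and $\ta$ quantiles of $N(0,1)$, and let $\kappa=z+\tz$. The signed-root GLR statistic is
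\[
r_n=\mathrm{sign}\{u(\hth_n)-u_0\}\Big\{2n\inf_{\lambda:u(\lambda)=u_0}I(\hth_n,\lambda)\Big\}^{1/2},
\]
defined arbitrarily when $\hth_n$ does not exist. The FSS test rejects $H_0$ if $r_M\ge z$, and we write $\beta_M$ for its power function. Near $\theta^\circ$ the implied alternative is $u_1=u_0+\kappa\sigma(\theta^\circ)/\sqrt M$. Let $\cC(\delta)$ be the class of all sequential tests with $N\le M$ such that, for $\lambda\in K$,
\begin{equation}\label{class}
\begin{aligned}
P_\lambda\{\text{Reject }H_0\}&\le\beta_M(\lambda)&&\text{if }u(\lambda)=u_0,\\
P_\lambda\{\text{Reject }H_0\}&\ge\beta_M(\lambda)-\delta&&\text{if }u(\lambda)=u_1.
\end{aligned}
\end{equation}
For a normal mean with known variance, this says that the Type I error probability is at most $\alpha$ and the power at $u_1$ is at least $1-\ta-\delta$.

Following Lorden and Bartroff and Lai, we use the first stage to estimate the earliest permissible stopping time and add a margin for the error of the estimate. With $\rho=D^{-1/8}$, the first two cumulative sample sizes are
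\begin{equation}\label{sizes}
m=\lceil M(1-D^{-1/2})\rceil,\qquad
n_2=m\vee\Big\lceil M-\frac{M(r_m-z)^2}{2(1+2\rho)D}\Big\rceil .
\end{equation}
The test stops with $N=n_2$ if
\begin{equation}\label{stop}
(r_{n_2}-z)^2\ge\max\{2(1+\rho)D(1-n_2/M),\,D^{-2}\},
\end{equation}
and otherwise takes $N=M$. It rejects $H_0$ if $r_N\ge z$. To meet the first constraint in (\ref{class}) exactly, a rejection is then withdrawn with probability $\delta/2$.

\subsection{A Three-Stage Test for Small Error Probabilities}

Now let $d=1$, let $\Theta$ be open, and consider $H_0:\theta\le\theta_0$ against $H_1:\theta\ge\theta_1$ with $\theta_0<\theta_1$ fixed. Let $c_M$ be the critical value for $S_M$ of the most powerful level-$\alpha$ FSS test, let $\ta$ be its Type II error probability at $\theta_1$, and define $\theta^*$ by $M\psi'(\theta^*)=c_M$. The quantity that replaces Hoeffding's bound is
\begin{equation}\label{nD}
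n_D(\theta)=M\wedge\inf_{\lambda}\frac{D+MI(\theta^*,\lambda)}{I(\theta,\lambda)}.
\end{equation}
The infimum is over $\lambda\le\theta_0$ if $\theta>\theta^*$ and over $\lambda\ge\theta_1$ if $\theta<\theta^*$, and $n_D(\theta^*)=M$.

The test has a first-stage size $m$ and a small inflation factor $\rho>0$. Its terminal test is the most powerful FSS test of level $(1-e^{-D-\rho M/2})\alpha$, whose critical value we write as $M\psi'(\theta^\dagger)$. Let $n^\dagger(\theta)$ be (\ref{nD}) with $\theta^\dagger$ in place of $\theta^*$ and $D+\rho M$ in place of $D$, and set $n^\dagger(\hth_n)=M$ if $\hth_n$ does not exist. Take
\[
n_2=m\vee\{M\wedge\lceil(1+\rho)n^\dagger(\hth_m)\rceil\}.
\]
If $n^\dagger(\hth_{n_2})<n_2<M$, stop, and reject $H_0$ if and only if $\hth_{n_2}>\theta^\dagger$. Otherwise take all $M$ observations and apply the terminal test.

\section{\large APPLICATIONS AND NUMERICAL ILLUSTRATIONS}

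For $Y\sim N(\Delta,1)$ write
\begin{equation}\label{vg}
v=EY^2=1+\Delta^2,\qquad \gamma=E(Y^2\log|Y|),
\end{equation}
and let $\varphi$ be the standard normal density.

\subsection{The Value of One Extra Observation}

Let $X_i\sim N(\theta,1)$ and $\theta_1=\kappa/\sqrt{M_0}$. The FSS test of $0$ against $\theta_1$ then needs exactly $M_0$ observations to have error probabilities $\alpha$ and $\ta$. Consider all tests that meet these error bounds and take at most $M=M_0+j$ observations.

If $j=0$, identity (\ref{NP}) below forces such a test to agree almost surely with the FSS test, and hence $N=M_0$. If $1\le j=o(M_0)$, put $D_0=\log(M_0/j)$. Then at $\theta=(z+\Delta)/\sqrt{M_0}$,
\begin{equation}\label{extra}
\inf E_\theta N=M_0-\frac{vM_0}{2D_0-3\log D_0+\log(v^2/2)+v-2\gamma/v+o(1)}.
\end{equation}
Indeed, the $j$ extra observations raise the FSS power by $\delta\sim\kappa\varphi(\tz)j/(2M_0)$, and (\ref{extra}) follows by solving (\ref{sharp}) in Theorem 4.3 for $s$. Passing from $M_0$ to $M$ changes $\tz$, $\Delta$ and the proportion saved by $O(e^{-D_0})$, which is absorbed in the $o(1)$ term.

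Thus $j=1$ already yields an expected saving asymptotic to $vM_0/(2\log M_0)$. By Theorem 4.1, three stages suffice for this. Doubling the saving requires $j=M_0^{1/2+o(1)}$.

\subsection{Comparison of Two-, Three- and Four-Stage Tests}

Table 1 gives the limiting constants of Theorems 4.1 and 4.2. At the three parameter values shown, the best two-stage test obtains less than half of the available saving. This is so even though its second-stage size may depend on the data and it may be tuned to the true parameter.

\medskip
\noindent\textbf{Table 1.} Largest expected saving, in units of $M/(2D)$, for $\alpha=.025$, $\ta=.1$
\begin{center}
\begin{tabular}{lcccc}
\hline
Parameter&$\Delta$&Three stages or more&Two stages&Ratio\\\hline
Null&$-1.96$&4.84&1.96&.41\\
FSS power $1/2$&0&1.00&.33&.33\\
Implied alternative&1.28&2.64&.98&.37\\\hline
\end{tabular}
\end{center}

The first look in (\ref{sizes}) is late, and Theorem 4.2 shows that it must be. If the protocol calls for an internal pilot with $m/M\to a<1$, no three-stage test attains the optimal saving. Four stages do, since the pilot can be followed by the test of Section 2.1.

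\subsection{The Boundary for a Normal Mean}

For $X_i\sim N(\theta,1)$ and $x=\sqrt M(\theta-\theta^*)>0$, formula (\ref{nD}) becomes
\[
\frac{n_D(\theta)}{M}=\min_{y\ge z}\frac{2D+y^2}{(x+y)^2}=
\begin{cases}(2D+z^2)/(x+z)^2&\text{if }xz\ge2D,\\ 2D/(2D+x^2)&\text{if }xz\le2D.\end{cases}
\]
The first branch corresponds to the constant GLR boundary $nI(\hth_n,\theta_0)=D+z^2/2$, of the kind used by Lai and Shih. The second corresponds to Xiong's boundary $(S_n-n\theta^*)^2=2Dn(1-n/M)$. The efficient boundary therefore follows the former early in the trial and the latter near its end. For fixed $x$ and large $D$ the saving is about $Mx^2/(2D)$. Theorem 4.1 has the same form, with $x^2$ replaced by the mean square of its estimate.

\section{\large ASYMPTOTIC THEORY}

We regard all of $X_1,\ldots,X_M$ as defined, whether or not they are observed. The $\sigma$-field $\cF_n$ is generated by $X_1,\ldots,X_n$ and any auxiliary randomization. We write $h_n=1-n/M$, denote the indicator of rejection by $\phi$, and use $c,C$ for positive constants that do not depend on $M$ or on the test.

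All the lower bounds start from the identity behind the Neyman--Pearson lemma. Let $\mathcal L$ be the likelihood ratio of $\lambda_1$ to $\lambda_0$ based on $M$ observations, and let $\phi^\circ$ equal 1 when $\mathcal L>k$ and 0 when $\mathcal L<k$. Then
\begin{equation}\label{NP}
E_{\lambda_1}(\phi^\circ-\phi)+kE_{\lambda_0}(\phi-\phi^\circ)=E_{\lambda_0}\{|\phi-\phi^\circ|\,|\mathcal L-k|\}.
\end{equation}
A test that loses little power must therefore rarely disagree with $\phi^\circ$.

\bigskip
\noindent\textbf{Theorem 4.1.} \emph{In the setting of Section 2.1, let $M\to\infty$ and $\delta\to0$ with $\liminf M\delta>0$. Let $\theta=\theta_M$ satisfy $\theta-\theta^\circ=O(M^{-1/2})$ and $\sqrt M\{u(\theta)-u_0\}/\sigma(\theta^\circ)\to z+\Delta$. Then}
\begin{equation}\label{main}
\sup_{\cC(\delta)}E_\theta(M-N)\sim\frac{(1+\Delta^2)M}{2D}.
\end{equation}
\emph{For large $M$, the three-stage test of Section 2.1 belongs to $\cC(\delta)$ and its power function is within $\delta$ of $\beta_M$ throughout $K$. It attains (\ref{main}) for every such sequence $\theta_M$.}

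\medskip
\noindent\textit{Proof.} Note that $D\to\infty$ and $D\le\log M+O(1)$.

\smallskip
\emph{Step 1: Linearization.} For $\lambda\in K$ put $\eta(\lambda)=\Sigma^{-1}(\lambda)\nabla u(\lambda)/\sigma(\lambda)$ and
\[
W_n=\eta(\lambda)'\{S_n-n\nabla\psi(\lambda)\},\qquad \mu=\sqrt M\{u(\lambda)-u_0\}/\sigma(\lambda).
\]
Under $P_\lambda$, the steps of $W_n$ have cumulant generating function $t^2/2+O(|t|^3)$ near $t=0$, uniformly in $\lambda\in K$. Let $G$ be the event that $|S_n/n-\nabla\psi(\lambda)|\le A(M^{-1}\log M)^{1/2}$ for all $M/2\le n\le M$. Chernoff's bound gives $P_\lambda(G^c)\le M^{-4}$ on $K$ if the constant $A$ is large.

For $\vartheta$ near $K$ we have $I(\vartheta,\vartheta+y)=y'\Sigma(\vartheta)y/2+O(|y|^3)$ as $y\to0$, and $I(\vartheta,\vartheta+y)\ge c(|y|^2\wedge1)$ by convexity. Let $e=u(\vartheta)-u_0$. The infimum of $I(\vartheta,\cdot)$ over $\{u=u_0\}$ is then at least $c(e^2\wedge1)$, and equals $e^2\{1+O(|e|)\}/\{2\sigma^2(\vartheta)\}$ for small $e$. Hence, for a large constant $A'$, the following holds on $G$ for $M/2\le n\le M$. If $|\mu|>A'(\log M)^{1/2}$, then $r_n-z$ has the sign of $\mu$. Otherwise
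\begin{equation}\label{lin}
r_n=(n/M)^{1/2}\mu+n^{-1/2}W_n+O(M^{-1/2}\log M).
\end{equation}
In particular, $\beta_M\to\alpha$ uniformly on $K\cap\{u=u_0\}$.

\smallskip
\emph{Step 2: Disagreement with a linear test.} In Steps 2 and 3, $W_n$ and $\eta$ refer to $\lambda_0=\theta^\circ$. Choose $\kappa_M\to\kappa$ so that $\lambda_1=\theta^\circ+\kappa_M\eta/\sqrt M$ satisfies $u(\lambda_1)=u_1$. Put $x_n=W_n/\sqrt M-z$, $Y=x_M$ and $\phi^\circ=\one\{Y\ge0\}$. Then $\mathcal L=ke^{\kappa_MY}$, where $k$ has a finite positive limit. Define
\[
R(\phi)=E_{\theta^\circ}\{|\phi-\phi^\circ|\,|e^{\kappa_MY}-1|\}.
\]
By (\ref{lin}), the FSS test can differ from $\phi^\circ$ on $G$ only if $|Y|\le CM^{-1/2}\log M$. By the Berry--Esseen theorem, this event has probability $O(M^{-1/2}\log M)$. Using the Cauchy--Schwarz inequality on $G^c$, we see that the FSS test has $R=O(M^{-1}\log^2M)$. Applying (\ref{NP}) to the FSS test and to any test in $\cC(\delta)$, and subtracting, we obtain
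\begin{equation}\label{R}
R(\phi)\le C(\delta+M^{-1}\log^2M)\le e^{-D+o(D)}.
\end{equation}

\smallskip
\emph{Step 3: The bound on the saving.} Let $T\le N$ be any stopping time such that $N$ is $\cF_T$-measurable. Here we need only $T=N$; the general case is used in Theorem 4.2. Fix $0<\eps<1$ and put
\[
t=2(1-\eps)Dh_T,\qquad B=\{h_N\ge D^{-2},\ x_T^2\le t\}\in\cF_T.
\]
Condition on $\cF_T$ at a point of $B$. Let $j_1=N-T$, $j_2=M-N$ and $j=j_1+j_2$. Let $Q$ give the remaining observations the parameter $\theta^\circ+\tau\eta$, with $\tau$ chosen so that the steps of $W_n$ have mean $\zeta=-x_T\sqrt M/j$. This is possible, with $\tau=\zeta+O(\zeta^2)$, because $j\zeta^2\le2(1-\eps)D$ and $j\ge M/D^2$. Let $Z_1$ and $Z_2$ be the sums of the next $j_1$ and the last $j_2$ steps, centered under $Q$. Then $Y=(Z_1+Z_2)/\sqrt M$.

Consider the event
\[
|Z_1|\le2\sqrt{j_2},\qquad 3\sqrt{j_2}\le(1-2\phi)Z_2\le4\sqrt{j_2}.
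\]
The first condition has $Q$-probability at least $c/D$. This follows from Chebyshev's inequality if $j_1\le j_2$. If $j_1>j_2$, it follows from the Berry--Esseen lower bound $(c\sqrt{j_2}-C)/\sqrt{j_1}$. Given $\cF_N$, the second condition has $Q$-probability at least $c$. On the event, $\phi\ne\phi^\circ$, $|Y|\ge1/D$, and the log likelihood ratio of $P_{\theta^\circ}$ to $Q$ is
\[
-\tfrac12j\zeta^2\{1+O(|\zeta|)\}-\tau(Z_1+Z_2)\ge-(1-\eps)D-C\sqrt D.
\]
Therefore $R(\phi)\ge P_{\theta^\circ}(B)e^{-(1-\eps)D-o(D)}$, and (\ref{R}) gives $P_{\theta^\circ}(B)\le e^{-\eps D+o(D)}$. The likelihood ratio of $\theta$ to $\theta^\circ$ on $\cF_M$ has bounded second moment, so $P_\theta(B)=o(1/D)$. Since $h_N\le D^{-2}+h_T\one\{x_T^2>t\}+\one_B$, we conclude that, uniformly over $\cC(\delta)$,
\begin{equation}\label{key}
2(1-\eps)D\,E_\theta h_N\le E_\theta[t\one\{x_T^2>t\}]+o(1).
\end{equation}

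Under $P_\theta$ the steps of $W_n$ have mean $(z+\Delta+o(1))/\sqrt M$, variance $1+o(1)$ and bounded fourth moment. Hence $E_\theta Y^2\to1+\Delta^2$, and $x_*=\max_{n\le M}|x_n|$ has bounded fourth moment. For $T=N$ the right side of (\ref{key}) is at most $E_\theta x_N^2+o(1)$, so $E_\theta h_N=O(1/D)$. Wald's second identity then gives $E_\theta(Y-x_N)^2\le CE_\theta h_N\to0$, and so $E_\theta x_N^2\to1+\Delta^2$. Letting $\eps\to0$ proves the upper bound in (\ref{main}).

\smallskip
\emph{Step 4: Error probabilities of the three-stage test.} Let $\lambda\in K$ be arbitrary, with $W_n$ and $\mu$ as in Step 1. We show that $\one\{r_N\ge z\}\ne\one\{r_M\ge z\}$ with $P_\lambda$-probability $o(\delta)$, uniformly in $\lambda$.

By Doob's inequality, $G'=\{\max_{n\le M}|W_n|\le3\sqrt{DM}\}$ fails with probability at most $2e^{-4D}$. If $|\mu|\ge4\sqrt D$, Step 1 shows that the two decisions agree on $G\cap G'$. If $|\mu|<4\sqrt D$, then (\ref{lin}) gives, on $G\cap G'$ and for $n=n_2$,
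\[
r_M-r_n=(W_M-W_n)/\sqrt M+O(h_n\sqrt D+M^{-1/2}\log M).
\]
When (\ref{stop}) holds, the remainder is at most $CD^{-1/4}|r_n-z|$, because $h_n\le D^{-1/2}$. Disagreement then requires
\[
|W_M-W_n|\ge y:=(1-CD^{-1/4})\sqrt M\,|r_n-z|.
\]
With $D'=(1+\rho/2)D$, condition (\ref{stop}) implies $y^2\ge2D'(M-n)$ and $y\ge\sqrt M/(2D)$. Apply Chernoff's bound, given $\cF_n$, with argument $2D'/y=O(D^2/\sqrt M)$. The last displayed event has conditional probability at most $2\exp\{-D'+O(D^3/\sqrt M)\}=o(\delta)$, as required.

After the final randomization, the power function is $(1-\delta/2)\{\beta_M+o(\delta)\}$ uniformly on $K$. It is within $\delta$ of $\beta_M$, and it is at most $\beta_M$ on $K\cap\{u=u_0\}$, where $\beta_M\to\alpha>0$.

\smallskip
\emph{Step 5: Its sample size.} Under $P_\theta$, (\ref{lin}) shows that $r_m-z$ converges in distribution to $N(\Delta,1)$ and that $\max_{m\le n\le M}|r_n-r_m|=O_p(D^{-1/4})=o_p(\rho)$. Hence (\ref{stop}) holds with probability tending to 1. Since $Dh_m\to\infty$, it follows that $2Dh_N-(r_m-z)^2\to0$ in probability. Fatou's lemma gives $\liminf2DE_\theta h_N\ge1+\Delta^2$.\qed

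\bigskip
Inequality (\ref{key}) also determines the cost of having fewer or earlier looks. A general three-stage test has cumulative sample sizes $m\le T\le N$, where $m$ is nonrandom, $T$ is $\cF_m$-measurable and $N$ is $\cF_T$-measurable. We allow $m=0$, which gives the class of all two-stage tests.

\bigskip
\noindent\textbf{Theorem 4.2.} \emph{Under the assumptions of Theorem 4.1, let $m/M\to a\in[0,1)$. The supremum of $E_\theta(M-N)$ over the three-stage tests in $\cC(\delta)$ with first-stage size $m$ is asymptotic to $v_aM/(2D)$, where}
\[
v_a=E\Big[\sup_{t\ge0}t\,P\{(Y_a+\sqrt{1-a}\,Z)^2>t\mid Y_a\}\Big]<1+\Delta^2
\]
\emph{for independent $Y_a\sim N(\Delta,a)$ and $Z\sim N(0,1)$. In particular, the constant for two-stage tests is $v_0=\sup_tt\,P\{(\Delta+Z)^2>t\}$.}

\medskip
\noindent\textit{Proof.} The strict inequality is Markov's inequality for a continuous distribution. For the upper bound we use (\ref{key}), in which $t$ is now $\cF_m$-measurable. For $t_0,\eps'>0$,
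\begin{align*}
t\one\{x_T^2>t\}\le{}&t\one\{t\le t_0,\ |Y|>\sqrt t-\eps'\}\\
&+t_0\one\{t\le t_0,\ |Y-x_T|>\eps'\}+x_*^2\one\{x_*^2>t_0\}.
\end{align*}
The last term has expectation at most $C/t_0$. The expectation of the middle term tends to 0, since $h_T=O(1/D)$ when $t\le t_0$. Next, $E_\theta(Y|\cF_m)$ converges in distribution to $Y_a$. The difference $Y-E_\theta(Y|\cF_m)$ is independent of $\cF_m$, and its distribution function converges uniformly to that of $N(0,1-a)$. Hence the first term has expectation at most $v_a+Ct_0\eps'+o(1)$. Let $\eps'\to0$, then $t_0\to\infty$, and then $\eps\to0$.

Conversely, choose a bounded step function $t(\cdot)\ge0$ for which $t(Y_a)$ nearly attains $v_a$. Take $n_2=M-\lfloor t(E_\theta(Y|\cF_m))M/(2D)\rfloor$, and stop and decide as in Section 2.1. Step 4 uses only that $n_2$ is a stopping time with $h_{n_2}\le D^{-1/2}$, so this test is in $\cC(\delta)$. As in Step 5, the bounded variable $2Dh_N$ converges in distribution to $t(Y_a)\one\{(Y_a+\sqrt{1-a}\,Z)^2>t(Y_a)\}$.\qed

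\bigskip
Theorem 4.1 determines only the logarithm of the power loss needed for a given saving. For a normal mean we can determine the loss itself. We use a Lagrange multiplier, as Eales and Jennison (1992) did for numerical purposes. To the accuracy required, the Lagrangian can be maximized pointwise.

\bigskip
\noindent\textbf{Theorem 4.3.} \emph{Let $X_i\sim N(\theta,1)$, $u(\theta)=\theta$, $u_0=0$ and $\theta=(z+\Delta)/\sqrt M$. Put $s=\sup_{\cC(\delta)}E_\theta(M-N)/M$. If $\delta\to0$ and $|\log\delta|=O(\log M)$, then, with $v$ and $\gamma$ as in (\ref{vg}),}
\begin{equation}\label{sharp}
\delta\sim\frac{\kappa\varphi(\tz)}{\sqrt v}\,s^{3/2}\exp\Big\{-\frac{v}{2s}+\frac v2-\frac\gamma v\Big\}
\end{equation}
\emph{and $s\to0$, uniformly for $(z,\tz,\Delta)$ in compact subsets of $(0,\infty)^2\times\mathbb R$.}

\medskip
\noindent\textit{Proof.} Expectations are under $P_\theta$. Let $V_n=\Delta+(S_n-n\theta)/\sqrt M$, so that the FSS test is $\phi^\circ=\one\{V_M\ge0\}$. For a test with error probabilities $\alpha'$ and $\ta'$, rewriting (\ref{NP}) under $P_\theta$ gives
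\begin{equation}\label{NPn}
(\alpha'-\alpha)e^{z^2/2}+(\ta'-\ta)e^{\tz^2/2}=\kappa e^{\Delta^2/2}\mathcal R,\qquad \mathcal R=E\{|\phi-\phi^\circ|w(V_M)\},
\end{equation}
where $w(y)=\kappa^{-1}e^{-\Delta y}|e^{\tz y}-e^{-zy}|=|y|e^{O(|y|)}$. Put $\delta'=\kappa^{-1}e^{(\tz^2-\Delta^2)/2}\delta$. Every test in $\cC(\delta)$ has $\mathcal R\le\delta'$, and a test with $\alpha'=\alpha$ and $\mathcal R\le\delta'$ is in $\cC(\delta)$. Define $L\to\infty$ and the multiplier $\Gamma$ by
\[
\delta'=\frac{ve^{-L}}{4\sqrt\pi L^{3/2}},\qquad \Gamma=\frac{v}{L\delta'}=4\sqrt{\pi L}\,e^L.
\]
Then $\delta=\kappa\varphi(\tz)e^{\Delta^2/2}v(2L)^{-3/2}e^{-L}$, so it suffices to prove
\begin{equation}\label{goal}
v/s=2L+1-2\gamma/v+o(1).
\end{equation}

Write $x=V_N$, $h=h_N$ and $\ell=x^2/(2h)$. Optional stopping gives $E(x^2+h)=v$, that is,
\begin{equation}\label{wald}
(2L+1)Eh=v+E(2Lh-x^2).
\end{equation}
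Given $\cF_N$, $V_M$ is $N(x,h)$. The conditional expectation of $|\phi-\phi^\circ|w(V_M)$ is therefore at least the smaller of
\[
g_\pm=\int_0^\infty w(\pm y\sqrt h)\,\varphi(\sqrt{2\ell}+y)\,dy,
\]
and it equals one of them if $\phi=\one\{x\ge0\}$. For $h=0$ we set $\ell=\infty$ and $g_\pm=0$. Since $w(y)=|y|e^{O(|y|)}$, we always have
\begin{equation}\label{crude}
c\sqrt{Lh}\,e^{L-\ell}/(1+\ell)\le\Gamma g_\pm\le C\sqrt{Lh}\,e^{L-\ell}.
\end{equation}
As $h\to0$ and $\ell\to\infty$, $g_\pm\sim\sqrt h\,\varphi(\sqrt{2\ell})/(2\ell)$, that is,
\begin{equation}\label{fine}
\Gamma g_\pm\sim2h(L/\ell)^{1/2}e^{L-\ell}/|x|.
\end{equation}

\emph{Upper bound on $s$.} Let $J=2Lh-x^2-\Gamma\min(g_+,g_-)$. We claim that, uniformly for $|x|\le L^{1/4}$ and $0\le h\le1$,
\begin{equation}\label{point}
LJ\le x^2(\log|x|-1)+o(1)(1+x^2).
\end{equation}
If $\ell\le L-\sqrt L$, then (\ref{crude}) gives $\Gamma g_\pm\ge2Lh$, so $J\le-x^2$. If $\ell\ge L+\sqrt L$, then $J\le x^2(L/\ell-1)\le-x^2/(2\sqrt L)$. In both cases (\ref{point}) follows on treating $|x|<1/L$ and $|x|\ge1/L$ separately.

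In the remaining case, $2Lh=x^2\{1+O(L^{-1/2})\}$. If $|x|<1/L$, this gives $J\le L^{-2}$, which suffices. Otherwise put $y=L-\ell-\log|x|$. By (\ref{fine}),
\[
J=2h\{\log|x|+y-(1+o(1))e^y\}\le2h\{\log|x|-1+o(1)\},
\]
and (\ref{point}) follows because $|\log|x||\le\log L$.

Now $J\le2L$ always, and $P\{\max_n|V_n|>L^{1/4}\}\le Ce^{-c\sqrt L}$. Combining (\ref{wald}), (\ref{point}) and $\Gamma\mathcal R\le v/L$, we get
\[
(2L+1)Eh\le v+L^{-1}[E\{x^2(\log|x|-1)\}+v+o(1)].
\]
In particular $E(V_M-x)^2=Eh=O(1/L)$. As $\max_n|V_n|$ has bounded moments of all orders, the expression in square brackets is $\gamma+o(1)$. Thus $v/s\ge2L+1-2\gamma/v+o(1)$.

\emph{Lower bound on $s$.} Let $q(x)$ be $\log|x|$ truncated to $[-\log L,\log L]$, and let $U(x)=x^2/\{2(L-q(x))\}$. Stop at the first $n$ with $h_n\le U(V_n)$, and reject if $V_N\ge0$. For large $L$ we have $N\ge1$, $h>U(V_{N-1})-1/M$ and
\[
E|U(V_N)-U(V_{N-1})|\le E\Big(\max_n|V_n|\max_n|V_n-V_{n-1}|\Big)=O\{(M^{-1}\log M)^{1/2}\}.
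\]
The last bound is $o(L^{-2})$, and $Eh\le EU(x)\to0$. Hence
\[
E(2Lh-x^2)\ge E\frac{x^2q(x)}{L-q(x)}-o(1/L)=\frac{\gamma+o(1)}L,
\]
and (\ref{wald}) gives $v/Eh\le2L+1-2\gamma/v+o(1)$.

At stopping, $\ell\ge L-q(x)$. If $1/L\le|x|\le L^{1/4}$, (\ref{fine}) gives $\Gamma g_\pm\le(1+o(1))x^2/L$. By (\ref{crude}), $\Gamma g_\pm\le CL^{-2}$ if $|x|<1/L$, and $\Gamma g_\pm\le CL^{3/2}$ always. Therefore $\Gamma\mathcal R\le(v+o(1))/L$, that is, $\mathcal R\le(1+o(1))\delta'$.

It remains to adjust the level. We have $P_\theta\{\phi\ne\phi^\circ\}\le Ee^{-\ell}\le Le^{-L}$, so H\"older's inequality gives $\alpha'-\alpha=O(e^{-.9L})$. The FSS tests with critical values $z\pm e^{-.6L}$ have levels $\alpha\mp(\varphi(z)+o(1))e^{-.6L}$ and $\mathcal R=O(e^{-1.2L})=o(\delta')$. Using one of them instead, with probability $O(e^{-.3L})$, makes the level exactly $\alpha$ and preserves the estimates for $Eh$ and $\mathcal R$.

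Finally, carry out this construction with $L+\eps$ in place of $L$. Then $\mathcal R\le\delta'$ for large $L$, so the test is in $\cC(\delta)$. Letting $\eps\to0$ proves (\ref{goal}).\qed

\bigskip
We turn to the limit used by Lorden (1983) and by Bartroff and Lai (2008b), in which the hypotheses are fixed and $M$ is of order $|\log\alpha|$.

\bigskip
\noindent\textbf{Theorem 4.4.} \emph{In the setting of Section 2.2, let $M\to\infty$, $m/M\to a\in(0,1)$, $D\ge0$ and $D/M\to\omega<\infty$, and let $\theta^*$ converge to a point of $(\theta_0,\theta_1)$. Consider all tests with $m\le N\le M$ whose error probabilities are at most $\alpha$ on $H_0$ and $\ta+\delta=(1+e^{-D})\ta$ on $H_1$. For every fixed $\theta$,}
\begin{equation}\label{LD}
\inf E_\theta N\sim m\vee n_D(\theta).
\end{equation}
\emph{If $\rho\to0$ sufficiently slowly, the three-stage test of Section 2.2 meets these error bounds for large $M$ and attains (\ref{LD}) at every $\theta$.}

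\medskip
\noindent\textit{Proof.} By Cram\'er's theorem, $|\log\alpha|=MI(\theta^*,\theta_0)+o(M)$ and $|\log\ta|=MI(\theta^*,\theta_1)+o(M)$. We use two further facts. First, (\ref{KL}) gives
\begin{multline}\label{breg}
(\lambda-\theta_0)\{M\psi'(\theta^*)-n\psi'(\theta)\}-(M-n)\{\psi(\lambda)-\psi(\theta_0)\}\\
=\{nI(\theta,\lambda)-MI(\theta^*,\lambda)\}-\{nI(\theta,\theta_0)-MI(\theta^*,\theta_0)\}.
\end{multline}
Second, let $\lambda\le\theta_0$ and let $\vartheta$ range over a compact set to the right of $\theta_0$. Then $I(\vartheta,\lambda)\ge c(1+|\lambda|)$ by convexity in $\lambda$, while $|\partial I(\vartheta,\lambda)/\partial\vartheta|\le C(1+|\lambda|)$. The case $\lambda\ge\theta_1$ is symmetric. Hence $\log\{n_D(\theta)/M\}$ is locally Lipschitz in $(\theta,\theta^*,D/M)$ where $\theta\ne\theta^*$. It tends to 0 as $\theta-\theta^*\to0$.

\emph{Lower bound.} Here we may replace $\theta^*$ by its limit and, by symmetry, assume $\theta\ge\theta^*$. Let $\tau=\lim n_D(\theta)/M$ and $0<t<\tau$. It suffices to show that $P_\theta\{N\le tM\}\to0$. For any $\eps>0$ we may restrict attention to $|S_N/N-\psi'(\theta)|\le\eps$, since $N\ge m$. On this event, the likelihood ratio of $\theta_i$ to $\theta$ at time $N$ is at least $\exp\{-NI(\theta,\theta_i)-C\eps M\}$.

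If $\theta\le\theta_1$, then $tI(\theta,\theta_1)<I(\theta^*,\theta_1)$, so the Type II error bound shows that $P_\theta\{N\le tM,\ \phi=0\}\to0$. If $\theta>\theta_1$, this follows directly from that bound. When $\theta=\theta^*$ the same argument applies to rejection. It remains to treat rejection when $\theta>\theta^*$.

Apply (\ref{NP}) to $\theta_0,\theta_1$, for which $\log k=M\{I(\theta^*,\theta_0)-I(\theta^*,\theta_1)\}+o(M)$. Since $|\mathcal L-k|\ge ck$ when $S_M\le c_M-1$,
\begin{equation}\label{disc}
P_{\theta_0}\{\phi=1,\ S_M\le c_M-1\}\le C\delta/k=\exp[-M\{\omega+I(\theta^*,\theta_0)\}+o(M)].
\end{equation}
For $0\le p<\tau$ put
\[
F(p)=\sup_{\lambda\le\theta_0}\{pI(\theta,\lambda)-I(\theta^*,\lambda)\},\qquad y_p=\frac{\psi'(\theta^*)-p\psi'(\theta)}{1-p}.
\]
By (\ref{nD}), $F(p)\le\omega-(\tau-p)I(\theta,\theta_0)$. Let
\[
H(y)=\sup_{\lambda\le\theta_0}\{(\lambda-\theta_0)y-\psi(\lambda)+\psi(\theta_0)\}
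\]
be the lower-tail rate function under $\theta_0$. By (\ref{breg}),
\[
pI(\theta,\theta_0)+(1-p)H(y_p)=I(\theta^*,\theta_0)+F(p).
\]
Thus $H(y_p)<\infty$ for all $p<\tau$. As $y_p$ is strictly decreasing, $y_t$ lies strictly above the lower endpoint of the support. So $H$ is continuous near $[y_t,y_0]$, and Cram\'er's lower bound holds uniformly there.

Let $A_n=\{N=n,\ \phi=1,\ |S_n/n-\psi'(\theta)|\le\eps\}$ for $m\le n\le tM$. Change measure on the first $n$ observations and apply Cram\'er's bound to the rest. For small $\eps$ and large $M$, the left side of (\ref{disc}) is then at least
\[
P_\theta(A_n)\exp[-M\{\omega+I(\theta^*,\theta_0)-\tfrac12(\tau-t)I(\theta,\theta_0)\}].
\]
Hence $P_\theta(A_n)\le e^{-cM}$, and summing over $n$ proves the lower bound.

\emph{The three-stage test.} The level of the terminal test lies in $[\alpha/2,\alpha]$ for large $M$. So $\theta^\dagger-\theta^*\to0$, and the $o(M)$ terms below can be taken independent of $\rho$. Put $b=D+\rho M+MI(\theta^\dagger,\theta_0)$ and $\Lambda_n=nI(\hth_n,\theta_0)$.

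If the test rejects at $n<M$, then $nI(\hth_n,\lambda)-MI(\theta^\dagger,\lambda)>D+\rho M$ for some $\lambda\le\theta_0$. Chernoff's bound and (\ref{breg}), with $\theta^\dagger$ for $\theta^*$, then give
\[
P_{\theta_0}\{S_M\le M\psi'(\theta^\dagger)\mid\cF_n\}\le1\wedge e^{\Lambda_n-b}.
\]
Also $P_{\theta_0}\{\hth_n>\theta_0,\ \Lambda_n\ge y\}\le e^{-y}$ for $y\ge0$. Integrate and sum over $n$. The $P_{\theta_0}$-probability of an early rejection that the terminal test would reverse is at most
\[
M(1+b)e^{-b}=\alpha e^{-D-\rho M+o(M)}.
\]
Likewise, the $P_{\theta_1}$-probability of an early acceptance that would be reversed is at most $\ta e^{-D-\rho M+o(M)}$.

Where the terminal test differs from the level-$\alpha$ FSS test, $\mathcal L=e^{o(M)}\ta/\alpha$. Its Type II error probability therefore exceeds $\ta$ by at most $\ta e^{-D-\rho M/2+o(M)}$. If $\rho\to0$ slowly enough, both error bounds hold at $\theta_0$ and $\theta_1$. They extend to $H_0$ and $H_1$ by comparing likelihoods at time $N$, because $S_N/N\ge\psi'(\theta^\dagger)$ on rejection and $S_N/N\le\psi'(\theta^\dagger)$ on acceptance.

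Suppose also that $\rho\sqrt M\to\infty$. For $\theta\ne\lim\theta^*$, the Lipschitz property gives $n^\dagger(\hth_n)=n^\dagger(\theta)\{1+O_p(M^{-1/2})\}$ uniformly in $m\le n\le M$, and $n^\dagger(\theta)\sim n_D(\theta)$. Thus $P_\theta\{N=n_2\}\to1$, and bounded convergence yields (\ref{LD}). For $\theta=\lim\theta^*$ the bound $N\le M$ suffices.\qed

\bigskip
Theorem 4.4 shows exactly when Hoeffding's bound is attainable. Let $\theta>\theta^*$ and $p=I(\theta^*,\theta_0)/I(\theta,\theta_0)$, so that $pM\sim|\log\alpha|/I(\theta,\theta_0)$. Convexity of $I(\cdot,\theta_0)$ as a function of the mean gives $y_p\ge\psi'(\theta_0)$. Hence $H(y_p)=0$, $F(p)=0$, and $F$ is continuous at $p$. It follows that $\lim n_D(\theta)/M$ equals $p$ if $\omega=0$ and exceeds $p$ if $\omega>0$. The case $\theta<\theta^*$ is symmetric. So wherever Hoeffding's bound, divided by $M$, has a limit in $(a,1)$, it can be attained if and only if $\delta/\ta=e^{-o(M)}$.

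\section{\large DISCUSSION}

Designs based on an implied alternative rest on the expectation that early stopping need not cost much power. The results above quantify this. At fixed error probabilities, saving a small proportion $s$ of the sample costs power $\exp\{-(1+\Delta^2+o(1))/(2s)\}$, which is smaller than every power of $s$. In the range covered by Theorem 4.1, the exponent depends on neither the family nor the number of nuisance parameters. The third stage, which Lorden and Bartroff and Lai justified by letting $\alpha\to0$, is needed here at conventional values of $\alpha$ as well.

The results are asymptotic, and the expansions are in $|\log\delta|$, so they should not replace numerical calibration of a particular design. The tuning constants in (\ref{sizes}) were chosen for ease of proof. We have shown that three stages attain the exponent in (\ref{sharp}), but the test used to attain its prefactor is fully sequential. The restriction $\liminf M\delta>0$ in Theorem 4.1 enters through (\ref{R}), where the FSS GLR test is shown to be most powerful for a pair of simple hypotheses only up to an error $O(M^{-1}\log^2M)$. Much smaller losses in the presence of nuisance parameters, including a multiparameter version of Theorem 4.4, remain open.

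\section*{\large REFERENCES}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barber, S. and Jennison, C. (2002). Optimal asymmetric one-sided group sequential tests. \emph{Biometrika} 89: 49--60.
\item Bartroff, J. and Lai, T. L. (2008a). Efficient adaptive designs with mid-course sample size adjustment in clinical trials. \emph{Statistics in Medicine} 27: 1593--1611.
\item Bartroff, J. and Lai, T. L. (2008b). Generalized likelihood ratio statistics and uncertainty adjustments in efficient adaptive design of clinical trials. \emph{Sequential Analysis} 27: 254--276. arXiv:1105.4667.
\item Doerks, H., Ekstr\"om, E. and Wang, Y. (2026). The relative efficiency of sequential tests. arXiv:2603.00216.
\item Eales, J. D. and Jennison, C. (1992). An improved method for deriving optimal one-sided group sequential tests. \emph{Biometrika} 79: 13--24.
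\item Eisenberg, B. and Ghosh, B. K. (1980). Curtailed and uniformly most powerful sequential tests. \emph{Annals of Statistics} 8: 1123--1131.
\item Gapeev, P. V. and Peskir, G. (2004). The Wiener sequential testing problem with finite horizon. \emph{Stochastics and Stochastics Reports} 76: 59--75.
\item He, Z., Yu, F., Cro, S. and Billot, L. (2026). Joint optimisation of interim timing and stopping boundaries in group sequential trials. arXiv:2610.39104.
\item Hoeffding, W. (1960). Lower bounds for the expected sample size and the average risk of a sequential procedure. \emph{Annals of Mathematical Statistics} 31: 352--368.
\item Jennison, C. and Turnbull, B. W. (2006). Adaptive and nonadaptive group sequential tests. \emph{Biometrika} 93: 1--21.
\item Lai, T. L. and Shih, M.-C. (2004). Power, sample size and adaptation considerations in the design of group sequential clinical trials. \emph{Biometrika} 91: 507--528.
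\item Lan, K. K. G., Simon, R. and Halperin, M. (1982). Stochastically curtailed tests in long-term clinical trials. \emph{Sequential Analysis} 1: 207--219.
\item Lorden, G. (1983). Asymptotic efficiency of three-stage hypothesis tests. \emph{Annals of Statistics} 11: 129--140.
\item Xiong, X. (1995). A class of sequential conditional probability ratio tests. \emph{Journal of the American Statistical Association} 90: 1463--1473.
\end{list}}

\end{document}
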